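\documentclass[final,1p,times]{elsarticle}
\usepackage{amsthm,amsmath,amssymb,mathrsfs}

\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sF}{\mathscr{F}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem*{que}{Question}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{Almost sure growth and stability of nonhomogeneous Markovian chains of invertible matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\bxi=\{\xi_n\}_{n\ge0}$ be a nonhomogeneous Markovian chain whose finitely many states are invertible real $d$-by-$d$ matrices and whose transition matrices share one primitive sign matrix. Let $\varepsilon_n$ be the least positive transition probability before time $n$. With no irreducibility or contraction hypothesis on the states, we prove a strong law of large numbers for the singular values of $\xi_0\dotsm\xi_{n-1}$ whenever $n\varepsilon_n^{\kappa}/\log\log n\to\infty$. The exponent $\kappa$ depends only on the sign matrix. If all transitions are allowed, then $\kappa=1$ and the threshold is sharp. Under the same hypotheses, $\log\|\xi_0\dotsm\xi_{n-1}\|$ is given up to $o(n)$ by a last-passage formula in the spectral radii, taken in irreducible blocks, of at most $d$ closed segments of the sample path. This yields a necessary and sufficient condition for the almost sure exponential stability of such chains.
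\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}

Let $\bS=(S_1,\dotsc,S_K)$ be a list of \emph{invertible} real $d$-by-$d$ matrices, repetitions being allowed. On a probability space $(\Omega,\sF,\PP)$, let $\{i_t\}_{t\ge0}$ be a Markovian chain on $\{1,\dotsc,K\}$ with any initial distribution and with time-varying transition matrices $\bP(t)=(p_{ij}(t))$. We study the matrix-valued chain $\bxi=\{\xi_t\}_{t\ge0}$, where $\xi_t=S_{i_t}$, through the products
\[
G(s,t)=\xi_s\dotsm\xi_{t-1},\qquad G(t,t)=I,\qquad G_n=G(0,n).
\]
We call $\bxi$ \emph{exponentially stable almost surely} if $\limsup_n n^{-1}\log\|G_n\|<0$ a.s. An upper limit is used because the limit need not exist.

Throughout, the sign matrix $\mathbb{S}=(s_{ij})=(\operatorname{sign}p_{ij}(t))$ is assumed to be \emph{independent of $t$} and \emph{primitive}. Let $m\ge1$ be the least integer for which $\mathbb{S}^m$ has only positive entries.

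\medskip
\textbf{Notations}: Matrices act on row vectors. We write $\|A\|$ for the Euclidean operator norm, $\rho(A)$ for the spectral radius, and $\sigma_1(A)\ge\dots\ge\sigma_d(A)$ for the singular values. Fix $\Lambda\ge1$ with $\|S_i^{\pm1}\|\le e^{\Lambda}$ for all $i$, and let $\sF_t=\sigma(i_0,\dotsc,i_t)$. Put
\[
\varepsilon_n=\min\{p_{ij}(t)\colon s_{ij}=1,\ t<n\},\qquad \delta_n=\varepsilon_n^{\kappa},\qquad
\kappa=\begin{cases}1&\text{if }m=1,\\ m+1&\text{if }m>1.\end{cases}
\]
The transition probabilities may tend to zero. For almost sure statements we shall require
\begin{equation}\label{H}
n\delta_n/\log\log n\longrightarrow\infty.\tag{H}
\end{equation}

\subsection{Motivations}\label{sec1.1}

Dai, Huang and Huang~\cite{DHH} asked when such a chain is almost surely stable, and whether its closed sample paths can tell. They characterized uniform exponential stability by the spectral radii of closed paths. For almost sure stability they proposed the sufficient condition that \emph{every} closed path of positive probability have spectral radius less than $1$, and asked whether it is necessary.

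An exact criterion has to weigh the paths. Take $d=1$, $S_1=2$, $S_2=1/3$, and independent $\xi_t$ equal to $S_1$ with probability $p$. The chain is stable for $p=1/2$, although $\rho(S_1)>1$, and unstable for $p=3/4$. The two laws have the same sign matrix and are mutually singular. So the equivalence of measures asserted in \cite[Lemma~4.4]{DHH} does not hold, and it cannot be used to reduce the problem to a stationary chain.

For stationary products the picture is well understood. Growth rates exist by Furstenberg--Kesten~\cite{FKe} and Oseledets~\cite{Ose}. In the i.i.d.\ case, Furstenberg--Kifer~\cite{FKi} and Hennion~\cite{Hen} described the role of invariant subspaces. The top exponent equals $\limsup n^{-1}\log\rho(G_n)$ by Avila--Bochi~\cite{AB} for $\mathrm{SL}(2,\mathbb{R})$ and by Morris~\cite{Mor} in general; see also \cite{Ore,AS}.

Less is known without stationarity. The closest result is the law of large numbers of Gorodetski and Kleptsyn~\cite{GK}. They treat independent unimodular matrices, not necessarily finitely valued, whose laws lie in a compact family satisfying a moment condition and nonstationary forms of Furstenberg's irreducibility and noncompactness conditions. Goldsheid~\cite{Gol} gave sufficient conditions for exponential growth of nonstationary Markov-dependent products. Mean-square stability under time-varying transition matrices is treated in \cite{LDD}.

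Here the states are arbitrary invertible matrices, the dependence is Markovian, and the randomness may vanish with time. Two effects then appear that stationary chains do not show. The law of large numbers has a threshold, and the growth rate can exceed that of every irreducible block.

\subsection{Main statements}\label{sec1.2}

All three theorems assume invertible states and a constant primitive sign matrix.

\begin{thm}\label{thm1}
For each $\eta>0$ there are $C,c>0$, depending only on $\bS$, $\mathbb{S}$ and $\eta$, such that for all $n\ge1$ and $1\le k\le d$,
\[
\PP\bigl(|\log\sigma_k(G_n)-\EE\log\sigma_k(G_n)|>\eta n\bigr)\le Ce^{-cn\delta_n}.
\]
If \eqref{H} holds, then $\log\sigma_k(G_n)=\EE\log\sigma_k(G_n)+o(n)$ almost surely.
\end{thm}

Condition \eqref{H} involves neither the dimension nor the matrices. For $m=1$ it is sharp: the almost sure conclusion can fail when $\varepsilon_n\sim a\log\log n/n$, however large $a$ is (Example~\ref{ex1}).

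To identify the growth we need some definitions. Let $h=d!$. The \emph{lifted graph} has vertices $x=(i,a)\in\{1,\dotsc,K\}\times\mathbb{Z}/h\mathbb{Z}$. Whenever $s_{ij}=1$, it has an edge $(i,a)\to(j,a+1)$ carrying the matrix $S_i$. The chain moves on it by $x_t=(i_t,t\bmod h)$.

An \emph{invariant family} $U$ consists of subspaces $U_x\subseteq\mathbb{C}^d$ such that the matrix of each edge $x\to y$ maps $U_x$ onto $U_y$. Let $V$ be the family with $V_x=\mathbb{C}^d$. A \emph{module} is a quotient $W=U/U'$ of two nested invariant families, with the induced Hermitian norms and edge maps. We write $\|G(s,t)\|_W$ for the norm of the induced map $W_{x_s}\to W_{x_t}$.

Irreducible modules are called \emph{blocks}. By the Jordan--H\"older theorem there are at most $d$ of them up to isomorphism, and we fix one from each class. A sequence of blocks $(b_1,\dotsc,b_r)$ is \emph{linked} if there are invariant families
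\begin{equation}\label{flag}
V\supsetneq U_1\supsetneq\dots\supsetneq U_r
\end{equation}
such that each $V/U_j$ has exactly one irreducible submodule, and this submodule is isomorphic to $b_j$. Thus $r\le d$, and the linked sequences form a finite list determined by $(\bS,\mathbb{S})$. Define
\[
\lambda_b(t)=\EE\log\|G_t\|_b,\qquad
L_n=\max\sum_{j=1}^r\bigl(\lambda_{b_j}(t_j)-\lambda_{b_j}(t_{j-1})\bigr),
\]
the maximum being over linked sequences and times $0=t_0\le\dots\le t_r=n$.

A segment $[s,t]$ of the sample path is \emph{closed} if $x_s=x_t$. Then $G(s,t)$ maps $b_{x_s}$ to itself, with a spectral radius $\rho_b(s,t)$. Define
\[
R_n=\max\Bigl\{\sum_{j=1}^r\log\rho_{b_j}(s_j,t_j)-\Lambda\Bigl(n-\sum_{j=1}^r(t_j-s_j)\Bigr)\Bigr\},
\]
the maximum being over linked sequences and closed segments with $0\le s_1\le t_1\le\dots\le s_r\le t_r\le n$. The last term charges for the time left uncovered.

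\begin{thm}\label{thm2}
For each $\eta>0$ there are $C,c>0$, independent of $n$, of the initial distribution and of the $\bP(t)$, such that
\[
\PP\bigl(|\log\|G_n\|-L_n|+|R_n-L_n|>\eta n\bigr)\le Ce^{-cn\delta_n}.
\]
If \eqref{H} holds, then $\log\|G_n\|=L_n+o(n)=R_n+o(n)$ almost surely.
\end{thm}

This gives the stability criterion.

\begin{thm}\label{thm3}
Under \eqref{H}, the following are equivalent.
\begin{enumerate}
\item[$(1)$] $\bxi$ is exponentially stable almost surely.
\item[$(2)$] $\limsup_n L_n/n<0$.
\item[$(3)$] $\limsup_n R_n/n<0$ with positive probability.
\end{enumerate}
Suppose also that the products along the admissible paths from some state to itself generate a completely reducible group. (This holds if $m=1$ and $\bS$ is irreducible.) Then, almost surely,
\begin{equation}\label{gelfand}
\limsup_{n\to\infty}\frac1n\log\|G_n\|=\limsup_{n\to\infty,\ i_n=i_0}\frac1n\log\rho(G_n).
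\end{equation}
\end{thm}

So in the completely reducible case, stability is equivalent to exponential decay of the spectral radii of the closed initial paths that actually occur. Without complete reducibility this is false, even if all transition probabilities are at least $1/4$ (Example~\ref{ex2}). Invertibility cannot be dropped either (Example~\ref{ex3}).

\subsection{Outline}\label{sec1.3}

Section~\ref{sec2} contains the linear algebra, including the upper half of the last-passage formula. The difficulty is the lower half, where cancellation has to be ruled out. Our main tool, proved in Section~\ref{sec3}, says that a window of length about $1/\delta_n$ moves the product away from any given hyperplane with probability bounded below. In Section~\ref{sec4} we deduce that every vector in a module with a unique irreducible submodule keeps pace with that submodule. We then prove the theorems and give the examples. Section~\ref{sec5} contains final remarks.

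Constants depend only on $\bS$, $\mathbb{S}$, $\Lambda$ and the module under discussion, unless another dependence is shown.

\section{The periodic lift of a matrix-valued topological Markovian chain}\label{sec2}

A \emph{path} of length $n$ is a word $w=(j_0,\dotsc,j_n)$ with all $s_{j_tj_{t+1}}=1$, and $S_w=S_{j_0}\dotsm S_{j_{n-1}}$. Let $\cA_n(i,j)$ be the complex span of the $S_w$ over paths of length $n$ from $i$ to $j$. On such spaces of matrices we use the Frobenius norm $|\cdot|$, and on their duals the dual norm.

A \emph{walk} may also traverse edges backwards, in which case the inverse matrix is used. Its \emph{signed length} is the number of forward steps minus the number of backward steps. The closed walks at $i$, modulo backtracking, form a group $\Gamma'$. Let $N\subseteq\Gamma\subseteq\Gamma'$ be the normal subgroups of walks whose signed length is zero, respectively divisible by $h$. By primitivity, $\Gamma'/N\cong\mathbb{Z}$.

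The lifted graph is strongly connected, and $\Gamma$ is its group of closed walks at $x=(i,a)$. Hence the submodules of a module $W$ correspond to the $\Gamma$-invariant subspaces of $W_x$. Let $\cN_i$ be the algebra spanned by the matrices of the walks in $N$. It acts on $W_x$ for every module $W$.

\begin{lemma}\label{lem2.1}
There are integers $D\ge1$ and $n_*\ge m$ such that, for every path $w$ of length $n\ge n_*$ from $i$ to $j$,
\[
\dim\cA_n(i,j)=D\quad\text{and}\quad\cA_n(i,j)=\cN_iS_w.
\]
\end{lemma}

\begin{proof}
Let $D$ be the largest of the dimensions, attained at length $n_0$, and put $n_*=n_0+2m$. For $n\ge n_*$, each $\cA_n(i,j)$ contains a copy of that largest space multiplied on both sides by invertible matrices. So it has dimension $D$. Comparing dimensions gives, for $n\ge n_*$,
\begin{equation}\label{shift}
\cA_n(i,j)S_j=\cA_{n+1}(i,k)\ \text{ if }s_{jk}=1,\qquad
S_k\cA_n(i,j)=\cA_{n+1}(k,j)\ \text{ if }s_{ki}=1.
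\end{equation}
Apply the second identity along a given walk in $N$. It shows that left multiplication by the matrix of the walk preserves $\cA_n(i,j)$ for all large $n$. By the first identity this is then true for all $n\ge n_*$. Thus $\cN_iS_w\subseteq\cA_n(i,j)$. Conversely, $S_uS_w^{-1}\in\cN_i$ for every path $u$ of length $n$ from $i$ to $j$.
\end{proof}

The next lemma is the reason for the choice $h=d!$.

\begin{lemma}\label{lem2.2}
For every block $b$ and vertex $x=(i,a)$, the algebra $\cN_i$ acts on $b_x$ as the full algebra $\operatorname{End}(b_x)$.
\end{lemma}

\begin{proof}
Let $E$ be a composition factor of $\mathbb{C}^d$ under $\Gamma'$. By Clifford's theorem $E$ is completely reducible under $N$. Its isotypic components, at most $d$ in number, are permuted by $\Gamma'/N\cong\mathbb{Z}$. Each is therefore invariant under $\Gamma$.

Write one component as $E_0\otimes M$, with $N$ acting irreducibly on $E_0$ and trivially on $M$. An element generating $\Gamma/N$ normalizes $\operatorname{End}(E_0)\otimes1$. By the Skolem--Noether theorem it has the form $g_0\otimes\tau$. A complete flag of $\tau$-invariant subspaces of $M$ gives a $\Gamma$-composition series of the component whose factors are irreducible under $N$. So every $b_x$ is irreducible under $N$, and Burnside's theorem finishes the proof.
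\end{proof}

\begin{lemma}\label{lem2.3}
Let the module $W$ have a unique irreducible submodule $b$. There are $c>0$ and subspaces $0=W_x^0\subseteq\dots\subseteq W_x^d=W_x$ with the following property. For $k\ge1$, $v\in W_x^k$ and any path $w$ of length $n\ge1$ starting at $x=(i,a)$, there is $Z\in\cN_i$ with $|Z|\le1$ and
\[
\|vZS_w\|\ge c\,n^{-d}\operatorname{dist}(v,W_x^{k-1})\,\|S_w\|_b.
\]
\end{lemma}

\begin{proof}
Let $J$ be the radical of the image of $\cN_i$ in $\operatorname{End}(W_x)$, and put $W_x^k=\{v\colon vJ^k=0\}$. Then $W_x^d=W_x$, and $W_x^1$ is the sum of the $N$-irreducible subspaces of $W_x$.

By Lemma~\ref{lem2.2}, each $N$-irreducible subspace is $N$-isomorphic to the fibre of some block. Since that fibre is a representation of $\Gamma$, each isotypic component of $W_x^1$ is $\Gamma$-invariant. A nonzero $\Gamma$-invariant subspace contains $b_x$, so there is only one component:
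\[
W_x^1\cong b_x\otimes M,\qquad M=\operatorname{Hom}_N(b_x,W_x).
\]
The group $\Gamma$ acts on $M$ by conjugation, through $\Gamma/N$. Thus a walk $\gamma\in\Gamma$ of signed length $qh$ acts on $W_x^1$ as $\gamma|_b\otimes\tau^q$, for a fixed $\tau$. An eigenvector of $\tau$ is an embedding of $b_x$ with $\Gamma$-invariant image. That image must be $b_x$, so by Schur's lemma the eigenvector is a multiple of the inclusion. Its eigenvalue is then $1$. Hence $\tau$ is unipotent and $\|\tau^{-q}\|\le Cq^d$ for $q\ge1$.

We may extend $w$ by a bounded number of edges so that it ends at $x$. This changes both sides of the desired inequality by bounded factors. Let its length be $qh$.

The common kernel of the elements of $J^{k-1}$ is $W_x^{k-1}$. So there is a bounded $Z_1\in\cN_i$, acting as an element of $J^{k-1}$, for which $z=vZ_1$ has norm at least $\operatorname{dist}(v,W_x^{k-1})$. We have $z\in W_x^1$. Write $z=\sum_\alpha e_\alpha\otimes\mu_\alpha$ in an orthonormal basis of $b_x$, and choose $\alpha$ with $\|\mu_\alpha\|$ largest. Let $e$ be a unit vector with $\|eS_w\|=\|S_w\|_b$. By Lemma~\ref{lem2.2}, a bounded $Z_2\in\cN_i$ sends $e_\alpha$ to $e$ and the other basis vectors to $0$. Then
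\[
vZ_1Z_2S_w=eS_w\otimes\mu_\alpha\tau^q,
\]
whose norm is at least $cq^{-d}\|z\|\,\|S_w\|_b$. Take for $Z$ a fixed multiple of $Z_1Z_2$.
\end{proof}

The upper bound needs no randomness.

\begin{lemma}\label{lem2.4}
Along every admissible sample path,
\[
\|G_n\|\le C(n+1)^d\max\prod_{j=1}^r\|G(t_{j-1},t_j)\|_{b_j},
\]
the maximum being over linked sequences and $0=t_0\le\dots\le t_r=n$.
\end{lemma}

\begin{proof}
We prove the bound for each nonzero $W=V/U$, by induction on the dimension of its fibres. The exponent $d$ is replaced by this dimension, and only flags \eqref{flag} with $U_r\supseteq U$ are used. The irreducible case is immediate.

If $W$ has two distinct irreducible submodules $B$ and $B'$, then it embeds in $W/B\oplus W/B'$, and the bound follows from the bounds for these quotients. Otherwise let $b\ne W$ be its only irreducible submodule. Expanding a product of block triangular matrices gives
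\[
\|G_n\|_W\le C\sum_{t=0}^n\|G(0,t)\|_{W/b}\,\|G(t,n)\|_b.
\]
Apply the inductive bound to $W/b$, and append $U$ to each flag.
\end{proof}

\section{Escape from hyperplanes under rare transitions}\label{sec3}

In this section and the next, an \emph{$\varepsilon$-chain} is a chain with sign matrix $\mathbb{S}$ whose positive transition probabilities are at least $\varepsilon$ at all times. We put $\delta=\varepsilon^\kappa$. Conditioning on $i_s=i$ means starting the chain from $i$ at time $s$.

The following is a probabilistic relative of escape from subvarieties~\cite{EMO}. Forcing the chain to follow a prescribed path of length $n_*$ would cost $\varepsilon^{n_*}$, and $n_*$ depends on the matrices. We avoid this loss by means of a bounded potential, defined through an extremal basis as in Auerbach's lemma.

\begin{thm}\label{thm3.1}
There is $c_0\in(0,1)$ such that the following holds for every $\varepsilon$-chain. If $\ell\ge1/(c_0\delta)$, then for all $s,i,j$ and every linear functional $\phi$ on $\cA_\ell(i,j)$,
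\[
\PP\bigl(|\phi(G(s,s+\ell))|\ge c_0^{\ell}\,|\phi|\ \big|\ i_s=i,\ i_{s+\ell}=j\bigr)\ge c_0.
\]
\end{thm}

\begin{proof}
Take $s=0$ and $i_0=i$. Let $\theta\in(0,1)$ be a constant, to be chosen in Step~4. For $n_*\le t\le\ell$ and $\phi\in\cA_t(i,j)^*$, put
\[
f_{t,j}(\phi)=\EE\bigl[|\phi(G_t)|^{1/\ell}\mid i_t=j\bigr],\qquad
F_{t,j}(\phi)=f_{t,j}(\phi)+\theta|\phi|^{1/\ell}.
\]
The function $F_{t,j}$ is continuous, subadditive and homogeneous of degree $1/\ell$. It lies between $\theta|\phi|^{1/\ell}$ and $C_1|\phi|^{1/\ell}$, where $C_1=1+\sqrt d\,e^\Lambda$.

For an edge $j\to k$ and $\phi\in\cA_{t+1}(i,k)^*$, let $\phi^j(Z)=\phi(ZS_j)$. By \eqref{shift}, $\phi\mapsto\phi^j$ is an isomorphism onto $\cA_t(i,j)^*$. It and its inverse have norm at most $e^\Lambda$. With $q_j=\PP(i_t=j\mid i_{t+1}=k)$, the Markov property gives
\begin{equation}\label{rec}
f_{t+1,k}(\phi)=\sum_jq_jf_{t,j}(\phi^j),\qquad
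\sum_jq_jF_{t,j}(\phi^j)\le e^{\Lambda/\ell}F_{t+1,k}(\phi).
\end{equation}

\emph{Step 1: the potential.} Let
\[
\Phi_{t,j}=\min\Bigl\{\sum_{a=1}^D\log F_{t,j}(\phi_a)-\frac1\ell\log|\phi_1\wedge\dots\wedge\phi_D|\Bigr\},
\]
over all bases of $\cA_t(i,j)^*$. The expression is unchanged by rescaling a $\phi_a$, and it tends to $+\infty$ as a basis of unit vectors degenerates. So the minimum is attained. Hadamard's inequality and the choice of an orthonormal basis give
\[
D\log\theta\le\Phi_{t,j}\le D\log C_1.
\]

Fix a minimizing basis $(\phi_a)$ for $(t+1,k)$, and abbreviate $F=F_{t+1,k}$. For $\phi=\sum_ac_a\phi_a$ we have
\begin{equation}\label{auer}
\max_a|c_a|^{1/\ell}F(\phi_a)\le F(\phi)\le D\max_a|c_a|^{1/\ell}F(\phi_a).
\end{equation}
The left inequality follows from minimality, on replacing $\phi_a$ by $\phi$. The right one is subadditivity. For an edge $j\to k$, set
\[
r=r_t(j,k)=\frac1D\sum_{a=1}^D\frac{F_{t,j}(\phi_a^j)}{F(\phi_a)}.
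\]
By subadditivity of $F_{t,j}$ and \eqref{auer},
\begin{equation}\label{oneside}
F_{t,j}(\phi^j)\le Dr\,F(\phi)\quad\text{for all }\phi.
\end{equation}
Test $\Phi_{t,j}$ with the basis $(\phi_a^j)$. Concavity of the logarithm gives $\Phi_{t,j}\le\Phi_{t+1,k}+D\log r+D\Lambda/\ell$. Therefore
\[
\gamma_t(j,k):=\Phi_{t+1,k}-\Phi_{t,j}+D(r-1)+D\Lambda/\ell\ \ge\ D(r-1-\log r)\ \ge\ 0.
\]
By \eqref{rec}, $\EE\, r_t(i_t,i_{t+1})\le e^{\Lambda/\ell}$. The terms $\Phi$ telescope along the sample path, so
\begin{equation}\label{budget}
\sum_{t=n_*}^{\ell-1}\EE\,\gamma_t(i_t,i_{t+1})\le B:=D\bigl(\log(C_1/\theta)+e^\Lambda+\Lambda\bigr).
\end{equation}
Note that $B$ depends neither on $\ell$ nor on the chain.

\emph{Step 2: good edges.} Call $j\to k$ \emph{good} at time $t$ if $\gamma_t(j,k)\le1$. We claim that there is $A\ge1$, independent of $\theta$, $\ell$ and the chain, such that on good edges
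\begin{equation}\label{twoside}
A^{-1}F_{t+1,k}(\phi)\le F_{t,j}(\phi^j)\le A\,F_{t+1,k}(\phi)\quad\text{for all }\phi.
\end{equation}
Indeed, on a good edge $r\le4$ and $\Phi_{t+1,k}-\Phi_{t,j}\le D+1$. The right inequality follows from \eqref{oneside}. For the left one, let $\phi\ne0$, and let $a$ attain the maximum in \eqref{auer}. Test $\Phi_{t,j}$ with the basis obtained from $(\phi_1^j,\dotsc,\phi_D^j)$ by replacing $\phi_a^j$ with $\phi^j$. Using \eqref{auer} and \eqref{oneside}, we get
\[
\Phi_{t,j}\le\Phi_{t+1,k}+(D-1)\log(4D)+\log\frac{D\,F_{t,j}(\phi^j)}{F(\phi)}+D\Lambda.
\]
This bounds $F_{t,j}(\phi^j)/F(\phi)$ from below and proves the claim.

\emph{Step 3: a run of comparable edges.} Call $j\to k$ \emph{frequent} at time $t$ if $\PP(i_t=j,\,i_{t+1}=k)\ge\delta/K$. By \eqref{budget}, at most $KB/\delta$ times have a frequent edge that is not good. Suppose that
\begin{equation}\label{long}
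\ell\ge n_*(KB/\delta+3).
\end{equation}
Then there is an interval $[t_0,t_1)\subseteq[n_*,\ell)$ of length $n_*$ in which all frequent edges are good. We claim that for $t\in[t_0,t_1)$ and \emph{every} edge $j\to k$,
\begin{equation}\label{alledges}
F_{t,j}(\phi^j)\le A^3F_{t+1,k}(\phi).
\end{equation}

If $m>1$, every edge has probability at least $\varepsilon^{m+1}=\delta$, so \eqref{twoside} applies directly. Let $m=1$. Then $\cA_{t+1}(i,k)$ does not depend on $k$. Choose $j_*$ with $\PP(i_t=j_*)\ge1/K$, and choose $k'$ with $p_{jk'}(t)\ge1/K$. Since $\PP(i_t=j)\ge\varepsilon$, the three edges $j\to k'$, $j_*\to k'$ and $j_*\to k$ are frequent. Hence
\[
F_{t,j}(\phi^j)\le A\,F_{t+1,k'}(\phi)\le A^2F_{t,j_*}(\phi^{j_*})\le A^3F_{t+1,k}(\phi).
\]

\emph{Step 4: conclusion.} Fix $j$, $k$ and $\phi\in\cA_{t_1}(i,k)^*$. Iterate \eqref{alledges} along each path $u$ of length $n_*$ from $j$ to $k$, and sum over these paths. This gives
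\[
F_{t_1,k}(\phi)\ge(KA^3)^{-n_*}\,\EE\Bigl[\max_u|\phi(G_{t_0}S_u)|^{1/\ell}\Bigm|i_{t_0}=j\Bigr].
\]
By \eqref{shift}, $\cA_{t_1}(i,k)=G_{t_0}\cA_{n_*}(j,k)$ when $i_{t_0}=j$. The $S_u$ span $\cA_{n_*}(j,k)$, and $\|G_{t_0}^{-1}\|\le e^{\Lambda\ell}$. So $\max_u|\phi(G_{t_0}S_u)|\ge ce^{-\Lambda\ell}|\phi|$. We obtain
\[
F_{t_1,k}(\phi)\ge c_1|\phi|^{1/\ell},
\]
where $c_1\in(0,1)$ is \emph{independent of $\theta$}.

Now choose $\theta=c_1/2$. Then $f_{t_1,k}(\phi)\ge\theta|\phi|^{1/\ell}$ for all $k$ and $\phi$. By \eqref{rec}, $f_{\ell,j}(\phi)\ge\theta e^{-\Lambda}|\phi|^{1/\ell}$ for all $j$. Thus, for $\phi\ne0$, the variable $(|\phi(G_\ell)|/|\phi|)^{1/\ell}$ is at most $C_1$ and has conditional mean at least $\theta e^{-\Lambda}$. It exceeds $\theta e^{-\Lambda}/2$ with conditional probability at least $\theta e^{-\Lambda}/(2C_1)$. Take $c_0$ smaller than this last number, and so small that $\ell\ge1/(c_0\delta)$ implies \eqref{long}.
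\end{proof}

\section{Growth and stability of the chain}\label{sec4}

For an $\varepsilon$-chain put $\ell=\lceil C_0/\delta\rceil$. Here $C_0$ is a constant so large that $\ell\ge n_*$, that Theorem~\ref{thm3.1} applies, and that $(1-\delta)^{\lfloor\ell/(m+h)\rfloor}\le1/2$. Transition probabilities over $m$ or more steps are at least $\delta$. This has two consequences.
\begin{itemize}
\item[(M1)] In $\ell$ steps, the total variation distance between two distributions of the state is at least halved.
\item[(M2)] From any state at any time, $x_t$ visits any prescribed vertex of the lifted graph within $\ell$ steps with probability at least $1/2$.
\end{itemize}

\subsection{Vectors keep pace with the irreducible submodule}

Let $W$ have a unique irreducible submodule, isomorphic to the block $b$. Given the initial state, let $0\ne v\in W_{x_0}$ and $v_t=vG_t$. Define the \emph{deficit}
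\[
\Delta(s,t)=\Bigl(\log\|G(s,t)\|_b-\log\frac{\|v_t\|}{\|v_s\|}\Bigr)^+.
\]
It is $\sF_t$-measurable and subadditive, and $0\le\Delta(s,t)\le2\Lambda(t-s)$.

\begin{lemma}\label{lem4.1}
Let $\eta>0$. For all sufficiently large $T$, every $\varepsilon$, every $\varepsilon$-chain, every $v$ and every $s$,
\[
\EE\bigl[\Delta(s,s+T\ell)\mid\sF_s\bigr]\le\eta T\ell.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a small deficit has positive probability.} Put $T_j=T^{3^j}$ for $0\le j<d$. We show that for large $T$, uniformly in all the data,
\begin{equation}\label{posprob}
\PP\bigl(\Delta(s,s+T_j\ell)\le2\sqrt{T_j}\,\ell\ \text{ for some }j\bigm|\sF_s\bigr)\ge c_0.
\end{equation}
Condition on $\sF_s$ and normalize $\|v_s\|=1$. With the subspaces of Lemma~\ref{lem2.3} at $x=x_s$, let $\beta_k=\operatorname{dist}(v_s,W_x^k)$. Thus $1=\beta_0\ge\dots\ge\beta_d=0$. For large $T$ the $d$ intervals
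\[
\bigl(e^{-(2\Lambda+2)T_j\ell},\ e^{-\sqrt{T_j}\,\ell}\bigr)
\]
are disjoint, so one of them contains no $\beta_k$. Write $T'$ for the corresponding $T_j$. Then for some $k\ge1$,
\[
\beta_k\le e^{-(2\Lambda+2)T'\ell},\qquad\beta_{k-1}\ge e^{-\sqrt{T'}\ell}.
\]
The orthogonal projection $v'$ of $v_s$ onto $W_x^k$ satisfies $\operatorname{dist}(v',W_x^{k-1})\ge\frac12e^{-\sqrt{T'}\ell}$.

Condition also on $(i_t)_{t\ge s+\ell}$, and write $G=G(s,s+T'\ell)$. Let $u$ be any path of length $\ell$ from $i_s$ to $i_{s+\ell}$. Let $w$ be $u$ followed by the sample path from time $s+\ell$ to time $s+T'\ell$. However the chain crosses $[s,s+\ell]$, we have $\|S_w\|_b\ge e^{-2\Lambda\ell}\|G\|_b$.

Take $Z$ from Lemma~\ref{lem2.3} for $v'$ and $w$, and take a unit functional $\psi$ with $\psi(v'ZS_w)=\|v'ZS_w\|$. On $\cA_\ell(i_s,i_{s+\ell})$ define
\[
\phi(X)=\psi\bigl(v'X\,G(s+\ell,s+T'\ell)\bigr).
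\]
By Lemma~\ref{lem2.1} we may evaluate $\phi$ at $ZS_u$, so $|\phi|\ge e^{-\Lambda\ell}\|v'ZS_w\|$. By the Markov property and Theorem~\ref{thm3.1}, with conditional probability at least $c_0$,
\[
\|v'G\|\ge\tfrac12c\,c_0^\ell\,e^{-3\Lambda\ell}(T'\ell)^{-d}e^{-\sqrt{T'}\ell}\|G\|_b\ge2e^{-2\sqrt{T'}\ell}\|G\|_b.
\]
The last inequality holds for large $T$, uniformly in $\ell\ge1$. On the other hand,
\[
\|(v_s-v')G\|\le\beta_ke^{\Lambda T'\ell}\le e^{-2T'\ell}\|G\|_b.
\]
Together these prove \eqref{posprob}.

\emph{Step 2: passage to a stationary limit.} Suppose that the lemma fails. After shifting the initial time, there are arbitrarily large $\nu$, and for each of them a chain, an $\ell$ and a $v$, with $\EE\Delta(0,\nu\ell)>\eta\nu\ell$. Let $u$ be uniform on $\{0,\dotsc,\nu-1\}$ and independent of the chain. For integers $p\le q$, put
\[
X_\nu(p,q)=\ell^{-1}\Delta\bigl((u+p)^+\ell,(u+q)^+\ell\bigr)\in[0,2\Lambda(q-p)].
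\]
Along a subsequence, these arrays converge in law to a stationary subadditive array $X$.

Cut $[0,\nu]$ into intervals of length $T$ and two end pieces, and average over the $T$ possible offsets. By subadditivity,
\[
\Delta(0,\nu\ell)\le\frac1T\sum_{p=0}^{\nu-1}\Delta\bigl(p\ell,(p+T)\ell\bigr)+4\Lambda T\ell.
\]
Hence $\EE X(0,T)\ge\eta T$ for every $T$. By Kingman's subadditive ergodic theorem, $X(0,T)/T$ converges a.s.\ and in $L^1$ to a shift-invariant variable $Y\ge0$, and $\EE Y\ge\eta$. By invariance, $Y$ is also the $L^1$ limit of $X(-T,0)/T$. So it is measurable, up to null sets, with respect to the past $\mathscr{G}=\sigma(X(p,q)\colon q\le0)$.

Let $E_T$ be the event that $X(0,T_j)\le2\sqrt{T_j}$ for some $j$. It is a closed set of arrays. By \eqref{posprob} and weak convergence, for large $T$,
\[
\EE[g\,1_{E_T}]\ge c_0\,\EE g
\]
for every continuous $g\ge0$ depending on finitely many past coordinates. By approximation in $L^1$, the same holds for every bounded $\mathscr{G}$-measurable $g\ge0$. Take $g=1_{\{Y>0\}}$ and let $T\to\infty$. On $\{Y>0\}$ we have $1_{E_T}\to0$ a.s., so $\PP(Y>0)=0$. This contradicts $\EE Y\ge\eta$.
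\end{proof}

\subsection{Closed segments}

\begin{lemma}\label{lem4.2}
There is $C_2$ with the following property. For every $\varepsilon$-chain, every block $b$ and all $s\le p$, with conditional probability at least $c_0/2$ given $\sF_p$, there is $t\in[p+\ell,p+2\ell]$ such that
\[
x_t=x_s\quad\text{and}\quad\rho_b(s,t)\ge e^{-C_2\ell}\|G(s,p)\|_b.
\]
\end{lemma}

\begin{proof}
Condition on $\sF_p$. By (M2), with probability at least $1/2$ there is a time in $[p+\ell,p+2\ell]$ at which the chain visits $x_s$. Condition on the path from time $p+\ell$ on, suppose that there is such a time, and let $t$ be the first one. On $\cA_\ell(i_p,i_{p+\ell})$, let $\phi(X)$ be the trace of $G(s,p)\,X\,G(p+\ell,t)$ on $b_{x_s}$.

Fix a path $u$ of length $\ell$ from $i_p$ to $i_{p+\ell}$. For $Z\in\cN_{i_p}$, the number $\phi(ZS_u)$ is the trace of $ZS_uG(p+\ell,t)G(s,p)$ on $b_{x_p}$. By Lemma~\ref{lem2.2},
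\[
|\phi|\ge ce^{-\Lambda\ell}\|S_uG(p+\ell,t)G(s,p)\|_b\ge ce^{-3\Lambda\ell}\|G(s,p)\|_b.
\]
Since $\rho_b(s,t)\ge|\phi(G(p,p+\ell))|/d$, Theorem~\ref{thm3.1} gives the result.
\end{proof}

\subsection{Proofs of the main statements}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Fix $n$ and $\eta\in(0,1/4)$. Replacing $\bP(t)$ by $\bP(n-1)$ for $t\ge n$, we may assume that we have an $\varepsilon_n$-chain. Choose one flag \eqref{flag} for each linked sequence. Let $\mathcal{W}$ be the finite collection consisting of the blocks and of the modules $V/U_j$ from these flags. Take $T$ so that Lemma~\ref{lem4.1} holds for all $W\in\mathcal{W}$, and put $\ell_1=T\ell$.

Call an event \emph{likely} if its complement has probability at most $C_\eta e^{-c_\eta n\delta_n}$. We may assume that $\ell_1\le\eta n$ and $\log(n+1)\le\eta n$. Otherwise $n\delta_n$ is bounded in terms of $\eta$, and there is nothing to prove. The constants in $O(\eta n)$ below do not depend on $\eta$, so it is enough to obtain errors of this size.

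\emph{Step 1: growth in a block.} Set
\[
y_b(t)=\sum_{0\le q<\lfloor t/\ell_1\rfloor}\log\|G(q\ell_1,(q+1)\ell_1)\|_b.
\]
By submultiplicativity, for all $s\le t\le n$,
\begin{equation}\label{up}
\log\|G(s,t)\|_b\le y_b(t)-y_b(s)+2\Lambda\ell_1.
\end{equation}
Let $W\in\mathcal{W}$ have irreducible submodule $b$, and let $v\ne0$ be a vector of $W_{x_0}$ depending only on $i_0$. Let $\Sigma$ be the sum of the deficits $\Delta(q\ell_1,(q+1)\ell_1)$ over $q<\lfloor n/\ell_1\rfloor$. Then, for all $s\le t\le n$,
\begin{equation}\label{down}
\log\|v_t\|-\log\|v_s\|\ge y_b(t)-y_b(s)-\Sigma-2\Lambda\ell_1.
\end{equation}
By Lemma~\ref{lem4.1}, $\EE\Sigma\le\eta n$. By the same lemma and Azuma's inequality, $\Sigma\le2\eta n$ is likely. Taking $W=b$, $s=0$ and expectations in \eqref{up} and \eqref{down}, we find
\[
\lambda_b(t)=\EE y_b(t)+O(\eta n).
\]

For $q'\ge q$, the conditional expectation of the $q'$-th summand of $y_b$ given $\sF_{q\ell_1}$ is a function of $i_{q\ell_1}$. By (M1), its oscillation is at most $2\Lambda\ell_12^{-(q'-q)}$. So the Doob martingale of $y_b(t)$, for the trivial $\sigma$-field followed by the $\sF_{q\ell_1}$, has increments at most $6\Lambda\ell_1$. By Azuma's inequality, $|y_b(t)-\EE y_b(t)|\le\eta n$ is likely for each fixed $t\le n$. Apply this on a grid of spacing $\lceil\eta n\rceil$, and use $|y_b(t)-y_b(t')|\le\Lambda(|t-t'|+\ell_1)$.

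It follows that the next two estimates are likely to hold simultaneously for all $s\le t\le n$:
\begin{align}
\log\|v_t\|-\log\|v_s\|&\ge\lambda_b(t)-\lambda_b(s)-O(\eta n),\label{vec}\\
\log\|G(s,t)\|_b&=\lambda_b(t)-\lambda_b(s)+O(\eta n).\label{blk}
\end{align}
The lower bound in \eqref{blk} is \eqref{vec} for $W=b$.

\emph{Step 2: the norm.} Lemma~\ref{lem2.4} and \eqref{blk} give $\log\|G_n\|\le L_n+O(\eta n)$.

For the converse, let $(b_j)$ and $(t_j)$ attain the maximum in $L_n$; they are not random. Let $(U_j)$ be the chosen flag, and let $v$ be a unit vector orthogonal to $(U_1)_{x_0}$. Its image in each $V/U_j$ has norm $1$. The norm of a vector in $V/U_{j+1}$ is at least its norm in $V/U_j$. Apply \eqref{vec} in $V/U_j$ on $[t_{j-1},t_j]$ and add over $j$. This shows that $\log\|vG_n\|\ge L_n-O(\eta n)$ is likely.

\emph{Step 3: the closed segments.} Each $\lambda_b$ is $\Lambda$-Lipschitz, and $\rho_b(s,t)\le\|G(s,t)\|_b$. So \eqref{blk} gives $R_n\le L_n+O(\eta n)$.

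For the converse, keep the maximizing $(b_j)$ and $(t_j)$. If $t_j-t_{j-1}\le2\eta n$, use the trivial segment $[t_{j-1},t_{j-1}]$, for which $\rho_{b_j}=1$. Otherwise apply Lemma~\ref{lem4.2} with $s=t_{j-1}$ at the times
\[
p=t_j-2q\ell,\qquad 1\le q\le\lfloor\eta n/\ell\rfloor,
\]
in increasing order of $p$. All these trials fail with probability at most $(1-c_0/2)^{\lfloor\eta n/\ell\rfloor}$. In view of \eqref{blk}, it is therefore likely that there is a closed segment $[t_{j-1},t'_j]$ with
\begin{equation}\label{close}
t_j-2\eta n\le t'_j\le t_j,\qquad
\log\rho_{b_j}(t_{j-1},t'_j)\ge\lambda_{b_j}(t_j)-\lambda_{b_j}(t_{j-1})-O(\eta n).
\end{equation}
At most $2d\eta n$ time is left uncovered, so $R_n\ge L_n-O(\eta n)$. This proves the deviation bound.

\emph{Step 4: almost sure convergence.} Let $\alpha>1$ and $n_k=\lceil\alpha^k\rceil$. Under \eqref{H}, the series $\sum_ke^{-cn_k\delta_{n_k}}$ converges for every $c>0$. The Borel--Cantelli lemma gives the assertion along $(n_k)$. The sequences $\log\|G_n\|$ and $L_n$ are $\Lambda$-Lipschitz, and $R_n+\Lambda n$ is nondecreasing. Interpolate between consecutive $n_k$, and let $\alpha\downarrow1$ along a sequence.
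\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Both $|\log\|G_n\||$ and $|L_n|$ are at most $\Lambda n$. So Theorem~\ref{thm2} gives
\[
|\EE\log\|G_n\|-L_n|\le\eta n+2\Lambda nCe^{-cn\delta_n}.
\]
This is at most $2\eta n$ unless $n\delta_n$ is bounded in terms of $\eta$, in which case the deviation bound is trivial. Both assertions follow for $k=1$. Now apply this case to the exterior powers $\wedge^kS_1,\dotsc,\wedge^kS_K$, driven by the same chain, and use $\sigma_k(G_n)=\|\wedge^kG_n\|/\|\wedge^{k-1}G_n\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
The equivalences follow at once from Theorem~\ref{thm2}, because $L_n$ is not random.

Since the graph of $\mathbb{S}$ is strongly connected, the closed paths at a state generate $\Gamma'$. If $\Gamma'$ acts completely reducibly, so does its normal subgroup $\Gamma$, by Clifford's theorem. A quotient of $V$ with a unique irreducible submodule is then irreducible. Thus every linked sequence has length $1$.

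By \eqref{close} with $r=1$, it is likely that there is $t'\in[(1-2\eta)n,n]$ with $i_{t'}=i_0$ and $\log\rho(G_{t'})\ge L_n-O(\eta n)$. Almost surely this happens for all large $n$ of the form $\lceil(1+\eta)^k\rceil$. So the right side of \eqref{gelfand} is at least $\limsup L_n/n-O(\eta)$. Let $\eta\to0$. The opposite inequality holds because $\rho(G_n)\le\|G_n\|$.
\end{proof}

\subsection{Necessity of the hypotheses}

In the following examples the $\xi_t$ are independent, $K=d=2$ and $m=1$.

\begin{ex}[The threshold]\label{ex1}
We use the matrices of Kifer's example~\cite{Kif},
\[
S_1=\begin{pmatrix}e&0\\0&e^{-1}\end{pmatrix},\qquad S_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
Given $a>0$, let $p_t=\PP(\xi_t=S_2)\in(0,1/2]$ be nonincreasing, with $p_t=a\log\log t/t$ for large $t$. Let $N_t$ count the occurrences of $S_2$ before time $t$. Then $\log\|G_n\|=|z_n|$, where
\[
z_n=\sum_{t<n}(-1)^{N_t}1_{\{\xi_t=S_1\}}.
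\]
Expanding the square gives $\EE z_n^2\le n+2\sum_{s<t<n}(1-2p_n)^{t-s-1}\le n+n/p_n$. Hence $\EE\log\|G_n\|=o(n)$.

Let $\alpha=e^{1/(2a)}$. The events that $S_2$ does not occur during $[\alpha^k,\alpha^{k+1})$ are independent, with probabilities $k^{-1/2+o(1)}$. Almost surely infinitely many of them occur. On each of them $z$ changes by $(\alpha-1)\alpha^k+O(1)$ in absolute value. Therefore
\[
\limsup_n\frac1n\log\|G_n\|\ge\frac{\alpha-1}{\alpha+1}>0\quad\text{a.s.},
\]
and the strong law fails.
\end{ex}

\begin{ex}[One closed segment is not enough]\label{ex2}
This is a random form of Perron's classical effect for triangular systems. Let
\[
S_1=e^{-1/2}\begin{pmatrix}e^{2}&1\\0&e^{-2}\end{pmatrix},\qquad
S_2=e^{-1/2}\begin{pmatrix}e^{-2}&1\\0&e^{2}\end{pmatrix}.
\]
Let $\PP(\xi_t=S_1)$ be $3/4$ if $4^k\le t<2\cdot4^k$ for some $k\ge0$, and $1/4$ otherwise. The two diagonal entries give blocks $b_1$ and $b_2$. The matrix $S_1S_2$ has only one invariant line, so $(b_1,b_2)$ is linked.

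Here $\lambda_{b_1}(t)=-t/2+f(t)$ and $\lambda_{b_2}(t)=-t/2-f(t)$. The function $f$ is linear between consecutive powers of $2$, with $f(4^k)=-(4^k+2)/3$ and $f(2\cdot4^k)=(2\cdot4^k-2)/3$. By the scalar strong law,
\[
\log\rho(G_n)=-n/2+|f(n)|+o(n)\le-n/6+o(n)\quad\text{a.s.}
\]
For $n=4^k$, however, changing blocks at time $n/2$ gives $L_n\ge n/6-O(1)$. So the chain is almost surely unstable, and \eqref{gelfand} fails. Deleting the off-diagonal entries produces a stable chain and changes no spectral radius of any product. The linking relation is thus an essential part of the criterion.
\end{ex}

\begin{ex}[Singular states]\label{ex3}
Let
\[
S_1=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad S_2=\begin{pmatrix}0&2\\0&0\end{pmatrix},\qquad\PP(\xi_t=S_2)=(t+2)^{-2/3}.
\]
Condition \eqref{H} holds. The product vanishes as soon as $S_2$ occurs twice in a row. Otherwise it grows exponentially, because $S_1^2=S_1S_2S_1=2S_1$. Since $\sum_t(t+2)^{-4/3}<\infty$, both alternatives have positive probability. So the growth rate is random.
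\end{ex}

\section{Concluding remarks}\label{sec5}

For a chain of finitely many invertible matrices with a constant primitive sign matrix and satisfying \eqref{H}, the almost sure growth is determined by two separate kinds of data.
\begin{itemize}
\item The matrices and the sign matrix determine the blocks and the orders in which they can be used.
\item The transition probabilities enter only through the at most $d$ functions $\lambda_b$, whose increments can be read, up to $o(n)$, from closed segments of a typical sample path.
\end{itemize}

We have shown the exponent $\kappa$ to be optimal only when every transition is allowed. For $m>1$, Step~3 in the proof of Theorem~\ref{thm3.1} asks every edge to be frequent, which may be more than is needed.

\begin{que}
For a given primitive sign matrix $\mathbb{S}$, what is the least $\kappa$ for which Theorem~\ref{thm1} holds for all lists of invertible matrices?
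\end{que}

\end{document}
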